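# The Size of Metric Temporal Logic Programs with Complete Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Diéguez, Hahn, Schaub and Stéphan translate metric temporal formulas into logic programs. Their translation has size $\Theta(n^2)$ for a binary operator with interval $[0..n]$, and they leave other intervals open. When a solver chooses the durations of steps, one also wants it to find the consequences of an operator by propagation, without search.

We determine what this costs for a single since, trigger, until or release operator over finite strict traces. We assume that programs are grounded state by state, and that the solver uses unit propagation and unfounded sets. For an interval $[a..b]$, let $w=b-a+1$ and $r=\lceil (b+1)/w\rceil$. The smallest programs with complete propagation have size $(w+1)^{\Theta(r)}$, which is polynomial in $b$ exactly when $r$ is bounded. For $[b..b]$ the size is $2^b$ up to a polynomial factor, although $O(b^2)$ suffices if propagation may be incomplete. These bounds hold even if only conflicts have to be detected. For $[0..n]$, complete propagation takes size $\Theta(n^2)$, so the size of the known translation is both sufficient and necessary for it.

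## 1 Introduction

In a problem that combines planning with scheduling, the durations of actions are part of the answer. A solver for Answer Set Programming (ASP) narrows them down by alternating decisions with propagation. An encoding of timing constraints is therefore judged both by its size and by the inferences it supports while durations are still open.

Metric Temporal Equilibrium Logic (Becker et al. 2024) gives such constraints a stable model semantics. Becker et al. (2026) implement a large part of it for a given trace length. Diéguez et al. (2026) instead produce one program for all finite lengths, whose rules refer only to the current and the previous state. They treat binary operators with intervals $[0..n]$, using one atom for each combination of a duration and a remaining deadline, and name arbitrary intervals as the next goal.

As an example, consider a valve that is open exactly when it was requested at a suitable earlier time and has had power ever since:

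$$\Box(\mathit{open}\leftrightarrow \mathit{power}\ \mathsf S_I\ \mathit{request}).\tag{1}$$

Let $I=[0..2]$. Suppose that the only request is in state 0, that there is power in state 1, and that the first step takes at most two seconds. Then the valve is open in state 1. The rules of Diéguez et al. derive this only after the solver has chosen between the two durations.

We ask how far the translation can be improved in this respect. We call propagation *complete* if it detects every conflict and derives every consequence of one operator, given partial information about its atoms and the durations. Table 1 gives the cost for finite strict traces, state-by-state grounding, and unit propagation with unfounded sets. Its last three rows also hold when only conflicts must be detected.

**Table 1.** Least program size for complete propagation, with $w=b-a+1$ and $r=\lceil (b+1)/w\rceil$.

| Interval | Lower bound | Upper bound |
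|---|---|---|
| $[0..n]$ | $\Omega(n^2)$ | $O(n^2)$ |
| $[a..b]$, fixed $r\ge 6$ | $\Omega(w^{2r-6}/\log w)$ | $O(w^{2r})$ |
| $[b..b]$ | $\Omega(2^b/b^3)$ | $O(b\,2^b)$ |
| any $[a..b]$ | $(w+1)^{\Omega(r)}$ | $(w+1)^{O(r)}$ |

Thus, for the intervals of Diéguez et al., completeness costs only a constant factor, and no complete translation is asymptotically smaller than theirs. An extension to arbitrary intervals cannot be both complete and polynomial, even with numbers written in unary. No complexity-theoretic assumption is involved.

The closest earlier work is by Bessiere et al. (2009), who derive lower bounds for clausal decompositions of global constraints from monotone circuit complexity. We use their method for a supplementary result, Theorem 3. The last three rows of Table 1 come instead from a fooling set argument, a standard tool of communication complexity (Kushilevitz and Nisan 1997). Our main construction makes a single metric operator store a vector of durations and exclude its possible values one at a time.

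The first row is related to Boolean convolution. For monotone circuits computing it, Grinchuk and Sergeev (2011) prove the bound $\Omega(n^2/\log^6 n)$, and a preprint of Paterson (2017) states the bound $n^2$. The conversion of Bessiere et al. multiplies size by the number of variables, so these bounds do not yield ours, and we argue about propagation directly.

The upper bounds combine known ideas. We use the clausal encoding of automata by Bacchus (2007) and a monitor that marks future time points, as in Ulus (2026). Drescher and Walsh (2010) study the propagation strength of other constraints in ASP. The role of punctual intervals, and of the ratio $r$, is familiar from translations into timed automata (Alur et al. 1996; Maler et al. 2006).

Section 2 recalls the logic, and Section 3 defines propagation. Sections 4 and 5 give the upper and lower bounds. Proofs not given in the text are in the appendix.

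## 2 Metric Temporal Logic Programs

We write $[i..j]$, $[i..j)$ and $(i..j]$ for closed and half-open intervals of integers.

**Semantics.** A *trace* $\mathbf M=(\langle\mathbf H,\mathbf T\rangle,\tau)$ of length $\lambda\ge1$ consists of sets of atoms $H_k\subseteq T_k$ for $k\in[0..\lambda)$ and natural numbers $0=\tau(0)<\dots<\tau(\lambda-1)$. All our traces are thus finite and strict. We call $d_k=\tau(k)-\tau(k-1)$ the *duration* of step $k$.

An atom holds at $k$ if it is in $H_k$, and $\bot,\top,\wedge,\vee$ are read classically. An implication holds if it does so classically in both $\mathbf M$ and $(\langle\mathbf T,\mathbf T\rangle,\tau)$, and $\neg\varphi$ abbreviates $\varphi\to\bot$. Further, at state $k$:

- $\bullet_J\varphi$ holds if $k>0$, $d_k\in J$, and $\varphi$ holds at $k-1$;
- $\varphi\,\mathsf S_I\,\psi$ holds if, for some $j\le k$ with $\tau(k)-\tau(j)\in I$, $\psi$ holds at $j$ and $\varphi$ holds throughout $(j..k]$;
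- $\varphi\,\mathsf T_I\,\psi$ holds if, for all such $j$, $\psi$ holds at $j$ or $\varphi$ holds somewhere in $(j..k]$;
- $\Box\varphi$ holds if $\varphi$ holds from $k$ on.

Until ($\mathsf U_I$) and release ($\mathsf R_I$) are the mirror images of since ($\mathsf S_I$) and trigger ($\mathsf T_I$). We write $\bullet_x$ for $\bullet_{[x..x]}$ and $\bullet$ for $\bullet_{[0..\omega)}$. The weak operator $\widehat\bullet_J\varphi$ is $\bullet_J\top\to\bullet_J\varphi$.

A *model* of a theory satisfies it at state 0, and is *total* if $\mathbf H=\mathbf T$. A total model is an *equilibrium model* if no other model has the same $\mathbf T$ and $\tau$.

**Programs.** We use the format of Diéguez et al. (2026). A rule is an implication from a conjunction of literals to a disjunction of literals. It is imposed in the first state (*initial*), in all later states (*dynamic*), or in the last state (*final*). Literals are atoms and their negations. Dynamic rules may also contain $\bullet_Ju$, $\widehat\bullet_Ju$ and their negations, where $u$ is an atom or $\top$. The *size* $\|P\|$ of a program $P$ is its number of literal occurrences.

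A Tseitin-style translation defines a label for each operator, so we study the formula

$$\Delta=\Box(\ell\leftrightarrow p\ Q_I\ q),\qquad Q\in\{\mathsf S,\mathsf T,\mathsf U,\mathsf R\},$$

of which (1) is an instance. Throughout, $I=[a..b]$ with $0\le a\le b$ and $b\ge2$, and

$$w=b-a+1,\qquad r=\lceil(b+1)/w\rceil=1+\lceil a/w\rceil .$$

**Definition 1 (Encoding).** A *solution* is a total model of $\Delta$ over $\{p,q,\ell\}$. A program $P$ *encodes* $\Delta$ if the equilibrium models of $P\cup\{\Box(p\vee\neg p),\Box(q\vee\neg q)\}$, restricted to $\{p,q,\ell\}$, are exactly the solutions. It is *faithful* if restriction is a bijection from the models of $P$ to those of $\Delta$.

Our upper bounds give faithful programs, and our lower bounds apply to all encodings.

**Proposition 1.** Replacing $\Delta$ by a faithful program preserves equilibrium models, up to auxiliary atoms, in every theory that does not mention those atoms. In particular, a faithful program encodes $\Delta$. Every encoding of $\Delta$ has size at least $(b-1)/2$.

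**Symmetries.** Complementing $p$, $q$ and $\ell$ exchanges the solutions for $\mathsf S$ and $\mathsf T$. Reversing time turns them into those for $\mathsf U$ and $\mathsf R$. Our lower bound arguments are unaffected by these renamings, so we give them for $\mathsf S$.

## 3 Propagation Semantics

ASP solvers apply unit propagation to the completion of a ground program and falsify unfounded sets (Gebser et al. 2012). We abstract this as follows.

**Definition 2 (Network).** A *network* consists of finitely many Boolean variables, a set of nonempty clauses, and a set of arcs between variables. Each variable is *disjunctive*, *conjunctive* or unmarked. The *size* of the network counts variables, literal occurrences and arcs.

**Definition 3 (Closure).** Let $A$ be a set of literals. A set $U$ of variables is *unfounded* for $A$ if each $u\in U$ satisfies one of these conditions:

1. $\neg u\in A$;
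2. $u$ is disjunctive and all its successors are in $U$;
3. $u$ is conjunctive and some successor is in $U$.

The *closure* $\mathrm{cl}(A)$ is the least superset of $A$ closed under two rules:

- **(UP)** add a literal of a clause if the complements of all its other literals are present;
- **(US)** add $\neg u$ for all $u$ in an unfounded set.

The set $A$ is *refuted* if $\mathrm{cl}(A)$ contains complementary literals.

Closure is monotone in $A$. A network *for $\Delta$ and length $\lambda$* has *visible* variables $p_k,q_k,\ell_k$ for $k\in[0..\lambda)$, and $g_{k,x}$ for $k\in[1..\lambda)$ and $x\in[1..b+1]$. The variable $g_{k,x}$ means $\min(d_k,b+1)=x$.

*Assumptions* are sets of visible literals. For $X\subseteq[1..b]$, the assumption $d_k\in X$ consists of the literals $\neg g_{k,x}$ with $x\notin X$. A *solution of* $\alpha$ is a solution of length $\lambda$ that makes all of $\alpha$ true.

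**Definition 4 (Completeness; after del Val 1994, and Bordeaux and Marques-Silva 2012).** A network for $\Delta$ and $\lambda$ is

- *sound* if, for each solution of length $\lambda$, the set of visible literals true in it is not refuted;
- *refutation complete* if, in addition, all assumptions without a solution are refuted;
- *propagation complete* if, in addition, whenever $\alpha$ has a solution, $\mathrm{cl}(\alpha)$ contains every visible literal true in all solutions of $\alpha$.

**Definition 5 (Grounding).** A *state-by-state grounding* maps each encoding $P$ of $\Delta$ and each $\lambda$ to a sound network with the following properties.

1. The variables are partitioned into layers $V_0,\dots,V_{\lambda-1}$, with $p_k,q_k,\ell_k\in V_k$ and $g_{k,x}\in V_{k-1}\cup V_k$. Each clause and arc lies within one layer or two consecutive ones.
2. Each layer, with the clauses and arcs that touch it, has size $O(\|P\|+b)$.
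3. Each instance of an integrity constraint over $u$, $\bullet u$, $\bullet_J\top$ and their negations propagates as the corresponding clause. At state $k$, the test $\bullet_x\top$ is $g_{k,x}$ for $x\in[1..b]$, and $\bullet_{[b+1..\omega)}\top$ is $g_{k,b+1}$.

The usual construction has these properties. It copies atoms and rules once per state and chooses $p_k$ and $q_k$ freely. It chooses $d_k$ through one atom "$d_k\ge x$" for each relevant threshold $x$. Atoms are disjunctive, with arcs to the bodies supporting them. Bodies are conjunctive, with arcs to their positive atoms. Our notion of propagation does not include clause learning, external theory propagators, or the separate minimality test for disjunctive programs.

We fix any such grounding and any $Q$. Let $\mathrm{rc}(I)$ and $\mathrm{pc}(I)$ be the least sizes of an encoding whose networks are, for all $\lambda$, refutation complete and propagation complete, respectively. Then $\mathrm{rc}(I)\le\mathrm{pc}(I)$. By Proposition 1, each layer has size $O(\|P\|)$.

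The lower bounds rest on two properties of closure. The first limits the information that crosses a small set of variables.

**Lemma 1 (Cuts).** Let the variables of a network be $V_L\cup V_R$, where each clause and arc lies within $V_L$ or within $V_R$. Let $C=V_L\cap V_R$, and let $\alpha_0$ be a set of literals. For $i\in\mathcal J$, let $\beta_i$ and $\beta'_i$ be sets of literals over $V_L\setminus C$ and $V_R\setminus C$, respectively. Suppose that

- $\alpha_0\cup\beta_i\cup\beta'_i$ is refuted for every $i$;
- for $i\ne j$, the sets $\alpha_0\cup\beta_i\cup\beta'_j$ and $\alpha_0\cup\beta_j\cup\beta'_i$ are not both refuted.

Then $|\mathcal J|\le 2(8|C|+1)^{2|C|}$.

The second traces a difference between closures back to the assumptions, as in the game of Karchmer and Wigderson (1990). The *literal graph* of a network has an edge $\overline{l'}\to l$ for any distinct literals $l,l'$ of a clause, and an edge $\neg v\to\neg u$ for each arc from $u$ to $v$.

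**Lemma 2 (Paths).** Every literal in $\mathrm{cl}(\alpha)\setminus\mathrm{cl}(\beta)$ is reached from a literal of $\alpha$ by a path of the literal graph lying entirely in $\mathrm{cl}(\alpha)\setminus\mathrm{cl}(\beta)$.

## 4 Translation into Propagation Complete Programs

Let

$$N=(w+1)\bigl(1+w(w+1)/2\bigr)^{r-1}.$$

Then $b<rw\le N\le(w+1)^{2r-1}$. For $[0..n]$ we have $N=n+2$, and for $[b..b]$ we have $N=2^{b+1}$.

**Theorem 1.** Over finite strict traces, $\Delta$ has a faithful program of size $O(bN)$ whose state-by-state grounding is propagation complete for every length.

The program has two parts. The first defines $\ell$ by the unfolding of Becker et al. (2024) and Diéguez et al. (2026), with both ends of the interval shifted.

**Lemma 3.** $\Delta$ has a faithful program of size $O(b^2)$.

The second part restates $\Delta$ as an automaton. Each node $\nu$ carries a valuation $\mathrm{val}(\nu)$ of $p,q,\ell$, written as three literals. Each transition $e=(\nu,x,\nu')$ carries a label $x\in[1..b+1]$. A *run* is a path from an initial to a final node. It *matches* a total trace if it lists the valuations of the trace and its durations, capped at $b+1$.

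**Lemma 4.** There is an automaton with $O(N)$ nodes and $O(bN)$ transitions in which exactly one run matches each solution, and no run matches any other total trace.

We introduce an atom $u$ for each node and transition, with the choice $\Box(u\vee\neg u)$, and write the clauses of Table 2 as integrity constraints. There, $g_x$ is the duration test for $x$. The sets $\mathrm{in}(\nu)$, $\mathrm{out}(\nu)$ and $\mathrm{lab}(x)$ contain the transitions entering $\nu$, leaving $\nu$ and labelled $x$.

**Table 2.** Clauses for the automaton.

| States | Clauses |
|---|---|
| all | $\nu\to l$ for $l\in\mathrm{val}(\nu)$ |
| all | $l\to\bigvee\{\nu: l\in\mathrm{val}(\nu)\}$ for each literal $l$ over $p,q,\ell$ |
| $k\ge1$ | $e\to\bullet\nu$, $\ e\to g_x$, $\ e\to\nu'$ for $e=(\nu,x,\nu')$ |
| $k\ge1$ | $\bullet\nu\to\bigvee\mathrm{out}(\nu)$, $\ \nu\to\bigvee\mathrm{in}(\nu)$, $\ g_x\to\bigvee\mathrm{lab}(x)$ |
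| $k\ge1$ | $\bigvee_x g_x$, and $\neg g_x\vee\neg g_y$ for $x\ne y$ |
| first | $\neg e$ for all $e$, and $\neg\nu$ for non-initial $\nu$ |
| last | $\neg\nu$ for non-final $\nu$ |

**Lemma 5.** Adding these rules to a faithful program keeps it faithful and makes its networks propagation complete.

The added rules have size $O(bN+b^2)=O(bN)$, so Theorem 1 follows from Lemmas 3–5. In our example, excluding durations above 2 falsifies every node at state 1 in which the valve is closed. The second row of Table 2 then derives *open*.

## 5 Lower Bounds

**Theorem 2 (Arbitrary intervals).** Over finite strict traces, for any state-by-state grounding and all sufficiently large $b$, both $\mathrm{rc}(I)$ and $\mathrm{pc}(I)$ are

1. $(w+1)^{\Theta(r)}$ for every $I=[a..b]$;
2. $\Omega(2^b/b^3)$ and $O(b\,2^b)$ if $a=b$;
3. $\Omega(w^{2r-6}/\log w)$ and $O(w^{2r})$ for each fixed $r\ge6$, with constants depending on $r$.

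Since $b<r(w+1)$, an inequality $(w+1)^{\Omega(r)}\le b^{O(1)}$ forces $r=O(1+\log r)$. This gives the following classification.

**Corollary 1.** On a family of intervals, each of $\mathrm{rc}$ and $\mathrm{pc}$ is bounded by a polynomial in $b$ if and only if $r$ is bounded.

For instance, the size is polynomial for $[n..2n]$ and superpolynomial for $[n^2..n^2+n]$.

The idea is to use the operator as a delay line. In terms of (1), we require a new request whenever the effect of an earlier request is observed. A vector of $m$ durations then circulates along the trace. We add $K$ spare time units, which can move between the entries without changing them modulo $K$. The spare time must be placed somewhere, so upper bounds on individual durations express a disjunction over the entries.

Table 3 gives three layouts for this construction. Request $i$ is observed after a delay $c_i$, and $\gamma_i$ is its least distance from the preceding request. A *companion* is a state, one time unit from an observation, in which $\ell$ is false. It forces the observation onto an endpoint of a period in which $\ell$ holds.

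**Table 3.** Layouts.

| Layout | Condition | Index $i$ | $c_i$ | $\gamma_i$ | Companion |
|---|---|---|---|---|---|
| A | $w=1$ | any | $b$ | $1$ | none |
| B | none | any | $b$ | $w+1$ | after |
| C | $m$ odd, $w\ge3K+E+2$ | even | $a$ | $w+2$ | after |
| | | odd | $b$ | $3$ | before |

**Definition 6.** Integers $m\ge3$, $K\ge2$, $E\ge2$ and $\sigma\ge0$ are *admissible* if, for some layout, its condition holds and

$$\sigma+K+E=c_i-(\gamma_{i+1}+\dots+\gamma_{i+m})\ge2K.\tag{2}$$

Let $\mathcal X$ be the set of vectors in $[0..K)^m$ with sum $\sigma$. A *test* is a vector $y\in[0..K]^m$, and $x$ *passes* $y$ if $x_h<y_h$ for some $h$.

The middle term of (2) does not depend on $i$. In layout C, this is because $(w+2)-3=b-a$. Every $x\in\mathcal X$ passes the *trivial* test $(K,\dots,K)$.

**Lemma 6 (Simulation).** For admissible parameters and $\theta\ge1$, there are a length $\lambda=O(\theta m^2)$, assumptions $\alpha_0$, and assumptions $\alpha_j(y)$ for all $j\in[1..\theta]$ and tests $y$, such that:

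1. $\alpha_0\cup\alpha_1(y^1)\cup\dots\cup\alpha_\theta(y^\theta)$ has a solution if and only if some $x\in\mathcal X$ passes all of $y^1,\dots,y^\theta$;
2. $\alpha_j(y)$ is empty for the trivial test;
3. for some states $k_0<\dots<k_\theta$, each $\alpha_j(y)$ mentions only durations $d_k$ with $k_{j-1}+1<k<k_j$.

**Proof of Theorem 2.** The upper bounds follow from Theorem 1. For the lower bounds, let $P$ be an encoding with refutation complete networks, and take admissible parameters with $\mathcal X=\{y^1,\dots,y^t\}$ and $t\ge2$. Apply Lemma 6 with $\theta=2t$. For $D\subseteq\mathcal X$, put

$$\beta_D=\bigcup_{y^j\in D}\alpha_j(y^j),\qquad \beta'_D=\bigcup_{y^j\notin D}\alpha_{t+j}(y^j).$$

Vectors in $\mathcal X$ have equal sums, so $x\in\mathcal X$ passes $y\in\mathcal X$ exactly when $x\ne y$. Hence $\alpha_0\cup\beta_D\cup\beta'_{D'}$ has a solution exactly when $D'\not\subseteq D$.

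Let $V_L$ and $V_R$ consist of the layers up to $k_t$ and from $k_t$ on. By soundness and refutation completeness, Lemma 1 applies and gives $2^t\le2(8|C|+1)^{2|C|}$. Since $C$ is one layer,

$$\|P\|=\Omega\bigl(|\mathcal X|/\log|\mathcal X|\bigr).\tag{3}$$

It remains to choose the parameters.

*Part 1.* If $r$ is below any fixed constant, the bound $(b-1)/2$ of Proposition 1 suffices. For large $r$, use layout B with $K=w+1$ and $m=\lfloor b/(2K)\rfloor-1$. Then $r/4-3\le m\le r$. The middle term of (2) is $b-mK\ge(m+2)K$, so every $\sigma\in[0..m(K-1)]$ is admissible with a suitable $E$. The most frequent sum gives $|\mathcal X|\ge K^{m-1}/m$, and (3) yields $(w+1)^{\Omega(r)}$.

*Part 2.* Use layout A with $K=\lceil\log_2b\rceil+2$ and $E=2$, and let $M=b-K-2$. Adding 1 to each entry identifies $\mathcal X$ with the compositions of $M$ into $m$ parts of size at most $K$.

There are $2^{M-1}$ compositions of $M$, and a uniformly random one cuts each inner position independently with probability $1/2$. It has a part larger than $K$ with probability at most $M2^{-K}\le1/4$. For large $b$, its number of parts lies in $[3..b-2K]$ with probability at least $3/4$. Some $m$ in this range is therefore admissible, with $\sigma=M-m$, and has $|\mathcal X|\ge2^{M-2}/b=\Omega(2^b/b^2)$. Now apply (3).

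*Part 3.* Use layout C with $m=2r-5\ge7$, $K=\lfloor(w-4)/3\rfloor$ and $E=2$. The middle term of (2) is

$$a-3(r-2)-(w+2)(r-3).$$

As $(r-2)w<a\le(r-1)w$, it lies between $w-O(r)$ and $2w$. For large $w$, the parameters are thus admissible with some $\sigma$ between $w/2$ and $2w$.

Since $\sigma/m\le 2w/7$, the mean $\sigma/m$ is at distance $\Omega(w)$ from both $0$ and $K$. For a small constant $\eta>0$, any $m-1$ integers within $\eta w$ of this mean extend to a vector of $\mathcal X$. So $|\mathcal X|=\Omega(w^{2r-6})$, and (3) completes the proof. ∎

**Short traces.** The preceding proof uses long traces and the layers of the grounding. A weaker bound holds without either, so it also covers networks built for one particular length.

**Theorem 3.** For sufficiently large $r$, there is a length $\lambda=O(r^4)$ such that every refutation complete network for $\Delta$ and $\lambda$ has size $\exp(\Omega((r/\log r)^{1/3}))$.

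**Intervals starting at zero.** For $[0..n]$, Theorem 2 does not determine the exponent. We obtain it from traces with five states. In (1), suppose that the only request is in state 0, the valve is open in state 3, and it is closed one second later despite having power. Then $d_1+d_2+d_3=n$, so propagation must remove every value of $d_3$ that has no partners among the remaining values of $d_1$ and $d_2$.

**Lemma 7.** Every propagation complete network for $\Delta$ and length 5 has size $\Omega(b^2)$.

The grounding of $P$ for length 5 has size $O(\|P\|)$. Together with Theorem 1, this gives the first row of Table 1.

**Theorem 4.** Over finite strict traces and for any state-by-state grounding, $\mathrm{pc}([0..n])=\Theta(n^2)$.

## 6 Conclusion

We have bounded the size of programs that propagate one metric operator completely under unit propagation and unfounded sets. For $[0..n]$, the quadratic size of the translation of Diéguez et al. is exactly what is needed. For other bounded intervals, polynomial size is possible exactly when the width is at least a fixed fraction of the upper endpoint. For punctual intervals, writing out the whole automaton is optimal up to a polynomial factor.

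We have not determined the exact degree for fixed $r>1$, nor whether $\mathrm{rc}([0..n])$ is subquadratic. Our lower bounds also use assumptions that exclude individual durations. Completeness with respect to upper and lower bounds on durations alone may be cheaper.

## Appendix A. Proofs

### A.1 Proofs of Section 2

**Proof of Proposition 1.** Fix $\tau$, and recall that if $\langle\mathbf H,\mathbf T\rangle$ is a model, then so is $\langle\mathbf T,\mathbf T\rangle$. Let $P$ be faithful, and let $\langle\mathbf H',\mathbf T'\rangle$ be the model of $P$ extending a model $\langle\mathbf H,\mathbf T\rangle$ of $\Delta$. Then $\langle\mathbf T',\mathbf T'\rangle$ is the unique extension of $\langle\mathbf T,\mathbf T\rangle$. So the bijection matches the models with second component $\mathbf T$ to those with second component $\mathbf T'$, and it preserves totality. It also preserves every formula without auxiliary atoms, and hence equilibrium.

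With the choices for $p$ and $q$, all models of $\Delta$ are total, so its equilibrium models are the solutions. Thus $P$ encodes $\Delta$.

Now let $P$ be any encoding and $x\in[1..b-1]$. Consider three states, with $p$ everywhere and $q$ only in the first. With durations $x$ and $b-x$, the atom $\ell$ must hold in the last state. With durations $x+1$ and $b-x$, it must not. Some interval of $P$ therefore contains exactly one of $x$ and $x+1$. Each interval does this for at most two values of $x$. ∎

### A.2 Proofs of Section 3

**Proof of Lemma 1.** For each $i$, fix a derivation of complementary literals from $\alpha_0\cup\beta_i\cup\beta'_i$. We may assume that each unfounded set used contains all variables already false. Call a step *critical* if it adds a new literal over $C$. There are at most $2|C|$ critical steps.

The *signature* of the derivation records whether its complementary pair is over $V_L$. For each literal over $C$ that it adds, the signature also records the number of the critical step, the rule used, and a side:

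- For (UP), the side is left if the clause lies within $V_L$, and right otherwise.
- For a literal $\neg u$ added by (US) with the set $U$, the side is left if $u$ has a successor in $U\cap V_L$, and right otherwise.

There are at most $2(8|C|+1)^{2|C|}$ signatures. Suppose that $i\ne j$ have the same one, and let $Z=\mathrm{cl}(\alpha_0\cup\beta_i\cup\beta'_j)$. Run both derivations, performing corresponding critical steps together. We maintain the following invariant for their current sets $A_i$ and $A_j$: they agree over $C$, the literals of $A_i$ over $V_L$ are in $Z$, and those of $A_j$ over $V_R$ are in $Z$. This holds initially.

*A noncritical step.* By symmetry, consider a step for $i$. If (UP) adds a literal over $V_L\setminus C$, its clause lies within $V_L$, so the literal is in $Z$. If (US) uses $U$, then $U\cap V_L$ is unfounded for $Z$. Indeed, its members in $C$ are already false, and its other members have all their successors in $V_L$.

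*A critical (UP) step.* If the side is left, the clause used for $i$ puts the new literal in $Z$. Otherwise the clause used for $j$ does.

*A critical (US) step.* The two unfounded sets $U_i$ and $U_j$ agree on $C$. We show that $U=(U_i\cap V_L)\cup(U_j\cap V_R)$ is unfounded for $Z$. Members outside $C$, and members already false, satisfy the same condition as before. Let $u\in C$ be newly false. If $u$ is disjunctive, each successor lies in both $U_i$ and $U_j$, and hence in $U$. If $u$ is conjunctive, it has a successor in $U_i\cap V_L$ when its side is left, and in $U_j\cap V_R$ otherwise.

The invariant therefore holds at the end. One of the two complementary pairs then lies in $Z$, according to the recorded side. By symmetry, $\alpha_0\cup\beta_j\cup\beta'_i$ is refuted too, a contradiction. So all signatures differ. ∎

**Proof of Lemma 2.** Let $R$ be the set of literals reached by such paths, and let $Z=R\cup(\mathrm{cl}(\alpha)\cap\mathrm{cl}(\beta))$. Then $\alpha\subseteq Z\subseteq\mathrm{cl}(\alpha)$, so it suffices to show that $Z$ is closed.

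Suppose that (UP) derives $l$ from $Z$. Then $l\in\mathrm{cl}(\alpha)$. If $l\notin\mathrm{cl}(\beta)$, some premise is outside $\mathrm{cl}(\beta)$ and hence in $R$. Its edge to $l$ gives $l\in R$.

Suppose that $U$ is unfounded for $Z$, so that $\neg u\in\mathrm{cl}(\alpha)$ for all $u\in U$. Let $U'=\{u\in U:\neg u\notin R\}$, and take $u\in U'$ with $\neg u\notin\mathrm{cl}(\beta)$. Then $\neg u\notin Z$, so $u$ satisfies condition 2 or 3 for $U$. No successor $v$ of $u$ has $\neg v\in R$, as this would give $\neg u\in R$. Hence $u$ satisfies the same condition for $U'$. So $U'$ is unfounded for $\mathrm{cl}(\beta)$, and $\neg u\in Z$ for all $u\in U$. ∎

### A.3 Proofs of Section 4

**Proof of Lemma 3.** For $j\in[0..b]$, let $I_j=[\max(a-j,0)..b-j]$. Take atoms $\ell^j$ and $h^j$, all new except for $\ell^0=\ell$. For $Q=\mathsf S$, let $q^j$ be $q$ if $j\ge a$, and $\bot$ otherwise. Impose

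- $\ell^j\leftrightarrow q^j\vee(p\wedge h^j)$ in all states;
- $\neg h^j$ in the first state;
- $\bullet_x\top\to(h^j\leftrightarrow\bullet\ell^{j+x})$ in later states, for $x\in[1..b-j]$;
- $\bullet_{[b-j+1..\omega)}\top\to\neg h^j$ in later states.

Each of these $O(b^2)$ formulas is equivalent to a constant number of rules of constant size.

A witness for $p\,\mathsf S_{I_j}q$ at $k$ is either $k$ itself or an earlier state. The first case is $q^j$. The second holds exactly when $k>0$, $p$ holds at $k$, $d_k\le b-j$, and $p\,\mathsf S_{I_{j+d_k}}q$ holds at $k-1$. This applies to both $\langle\mathbf H,\mathbf T\rangle$ and $\langle\mathbf T,\mathbf T\rangle$.

By downward induction on $j$, the formulas thus admit exactly one interpretation of $h^j$ and $\ell^j$, and in it $\ell^j$ agrees with $p\,\mathsf S_{I_j}q$ in both traces. For $j=0$, this agreement is $\Delta$.

For $\mathsf T$, exchange $\wedge$ with $\vee$, replace $\bot$ by $\top$ in $q^j$, and replace $\neg h^j$ by $h^j$. For $\mathsf U$ and $\mathsf R$, impose the second formula in the last state. In the last two formulas, replace $h^j$ by $\bullet h^j$ and $\bullet\ell^{j+x}$ by $\ell^{j+x}$. The same induction applies. ∎

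**Proof of Lemma 4.** Let $Q=\mathsf S$, and let $\mathcal F$ be the family of all unions of the sets $I_j$ above, including the empty union.

We first show $|\mathcal F|\le N$. The sets $I_j$ with $j\in[a..b]$ are nested, so they have $w+1$ unions. Divide $[0..a)$ into $r-1$ blocks of at most $w$ consecutive numbers. Within a block, the intervals $I_j$ overlap, so a nonempty union is determined by its least and greatest index. Each block therefore gives at most $1+w(w+1)/2$ unions.

For $F\in\mathcal F$, a label $x$ and a valuation $v$, let $\delta(F,x,v)$ be the union of

- $\{f-x:f\in F,\ f\ge x\}$, if $p\in v$;
- $I$, if $q\in v$.

This set is again in $\mathcal F$. The nodes are the pairs $(v,F)$ such that $\ell\in v$ if and only if $0\in F$. There is a transition labelled $x$ from $(v,F)$ to each node of the form $(v',\delta(F,x,v'))$. Nodes of the form $(v,\delta(\emptyset,1,v))$ are initial, and all nodes are final. There are at most $4N$ nodes and $16(b+1)N$ transitions.

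A total trace determines the successive sets $F$. By induction, the set at state $k$ consists of those $f\ge0$ for which some $j\le k$ has $q$ at $j$, $p$ throughout $(j..k]$, and $\tau(k)+f-\tau(j)\in I$. It contains 0 exactly when $p\,\mathsf S_I\,q$ holds at $k$. So a matching run exists exactly for solutions, and it is unique.

For $\mathsf T$, complement the valuations. For $\mathsf U$ and $\mathsf R$, reverse the transitions of these automata and exchange initial and final nodes. ∎

**Proof of Lemma 5.** The choices give each new atom the same value in $\mathbf H$ and $\mathbf T$, and integrity constraints depend only on $\mathbf T$ and $\tau$. In a model of the faithful program, these describe a solution. The atoms of its unique run satisfy Table 2. Conversely, Table 2 makes some node true, and extends each true node or transition to a matching run of true atoms. So the new atoms have exactly one possible interpretation, and the program is faithful.

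Let $\alpha$ be assumptions that are not refuted, and let $Z=\mathrm{cl}(\alpha)$. Call a literal *possible* if its complement is not in $Z$. By (UP), if the left side of an implication in Table 2 is possible, then so is some literal on its right side. Hence each possible node or transition lies on a run whose nodes, transitions, valuation literals and duration tests are all possible.

A trace matched by such a run is a solution. It satisfies the literals of $Z$ over $p_k,q_k,\ell_k$, as well as those of the form $\neg g_{k,x}$. It also satisfies each $g_{k,x}\in Z$, since (UP) then falsifies all other tests for step $k$. So it is a solution of $\alpha$.

Each possible visible literal is true in one of these solutions. For literals over $p_k,q_k,\ell_k$ and for $g_{k,x}$, this follows from the second and fourth rows of the table. If $\neg g_{k,x}$ is possible, the clause $\bigvee_yg_y$ makes some $g_{k,y}$ with $y\ne x$ possible, and we use that literal.

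One of $p_0$ and $\neg p_0$ is possible, so $\alpha$ has a solution. A visible literal outside $Z$ has a possible complement, so it fails in some solution of $\alpha$. ∎

### A.4 Proofs of Section 5

**Proof of Lemma 6.** Let $R=2\theta(m-1)+2$. The trace consists of consecutive *items* $i\in[0..(R+1)m)$, each with at most three states. Its length is thus $O(\theta m^2)$.

*The assumptions.* Item $i$ has a *probe* at time $s_i$ and a *mark* at time $t_i$. These are the same state unless $i$ is a positive multiple of $m-1$, in which case the mark is a separate state, the last of the item. Where Table 3 prescribes it, the item also has a companion at time $s_i+1$ or $s_i-1$.

The set $\alpha_0$ makes $p$ true everywhere, and makes $q$ true exactly at the marks with $i<Rm$. For $i\ge m$, it makes $\ell$ true at the probe and false at the companion. Other values of $\ell$ are left open. It fixes the distance of each companion from its probe at 1, and requires

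$$u_i:=s_i-t_{i-1}-\gamma_i\in[0..2K)\qquad(i\ge1),$$

$$t_{f(m-1)}-s_{f(m-1)}=E+K\varepsilon_f,\quad\varepsilon_f\in\{0,1\}\qquad(f\ge1).$$

Each of these quantities differs from a single duration by a known constant. The permitted durations are positive by Table 3 and $E\ge2$, and are at most $b$ by (2). So these requirements are assumptions in our sense.

Let $f(i)=\lfloor i/(m-1)\rfloor+1$ and $i_j=2jm(m-1)$. We also put into $\alpha_0$ the requirements

$$u_1,\dots,u_m<K,\qquad\varepsilon_1=1,\qquad\varepsilon_{f(i_j)}=0\ \text{ for } j\in[1..\theta].$$

The set $\alpha_j(y)$ excludes the values $u_{i_j+h}\in[K+y_h..2K)$ for $h\in[1..m]$. Part 2 is immediate. Part 3 holds with $k_0=0$ and, for $j\ge1$, with $k_j$ the first state of item $i_j+m+1$.

*The requirements on $\ell$.* Assume the requirements on $p$, $q$ and the durations. We claim that those on $\ell$ agree with $\Delta$ if and only if

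$$s_{i+m}=t_i+c_i\quad\text{for all }i\in[0..Rm).\tag{4}$$

By $\Delta$, the atom $\ell$ holds at a state exactly when its time lies in $L=\bigcup_{i<Rm}[t_i+a..t_i+b]$. There are $Rm$ constrained probes, and their times increase strictly.

- In layout A, $L$ consists of the $Rm$ points $t_i+b$, and each probe must be at one of them.
- In layout B, consecutive marks are more than $w$ apart, so $L$ has $Rm$ maximal intervals. A probe and its companion meet their requirements exactly when the probe is at a right endpoint $t_i+b$.
- In layout C, the distance from an even mark to the next mark is at most $3+(2K-1)+(E+K)\le w$. From an odd mark it exceeds $w$. Since $Rm$ is even, $L$ has $Rm/2$ maximal intervals, namely $[t_i+a..t_{i+1}+b]$ for even $i$. The $Rm/2$ odd probes must be at left endpoints, and the $Rm/2$ even probes at right endpoints.

In each case, there are as many probes of each kind as places for them. They must therefore occupy those places in order, which is (4). In layout C, we use here that $m$ is odd. Conversely, (4) puts every probe in a permitted place. This proves the claim.

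Exactly one of $i+1,\dots,i+m-1$ is a multiple of $m-1$, namely $f(i)(m-1)$. Adding up distances and using (2), we can rewrite (4) as

$$u_{i+1}+\dots+u_{i+m}+K\varepsilon_{f(i)}=\sigma+K\quad\text{for all }i\in[0..Rm).\tag{5}$$

*From a solution to a vector.* Equation (5) for $i=0$ shows that $x=(u_1,\dots,u_m)$ lies in $\mathcal X$. Subtracting consecutive equations gives $u_{i+m}\equiv u_i\pmod K$. As $m$ divides $i_j$, each $u_{i_j+h}$ is $x_h$ or $x_h+K$. Since $\varepsilon_{f(i_j)}=0$, equation (5) for $i_j$ forces the second value for some $h$. The assumptions $\alpha_j(y^j)$ then give $x_h<y^j_h$. So $x$ passes every test.

*From a vector to a solution.* Let $x\in\mathcal X$ pass all tests. We satisfy the equations (5) in order. Regard the terms $u_{i+1},\dots,u_{i+m}$ as $m$ cells, numbered by their indices modulo $m$, and regard $K\varepsilon_{f(i)}$ as a carrier. Cell $h$ holds $x_h$, and one extra amount $K$ is held either by a cell or by the carrier. Initially the carrier holds it, as $\alpha_0$ requires.

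From equation $i-1$ to equation $i$, the variable $u_i$ is replaced by $u_{i+m}$, which represents the same cell. If $m-1$ does not divide $i$, we set $u_{i+m}=u_i$. Otherwise the carrier variable is replaced as well. We may then pass the extra amount between the carrier and this cell, or leave it where it is.

The range $(i_{j-1}..i_j]$ contains $2m$ multiples of $m-1$. Since $m-1$ and $m$ are coprime, the first $m$ of them visit every cell, and so do the last $m$. During the first $m$ visits, we bring the extra amount into the carrier. During the last $m$, we leave it in a cell $h$ with $x_h<y^j_h$. This satisfies $\varepsilon_{f(i_j)}=0$ and $\alpha_j(y^j)$.

After $i_\theta$ we make no more moves, and we set any unused $\varepsilon_f$ to 0. All duration requirements and (5) now hold, so we obtain a solution. ∎

**Proof of Theorem 3.** We use the following theorem of Alon and Boppana (1987). For $k=\lfloor\frac14(m/\log m)^{2/3}\rfloor$, monotone circuits deciding whether a graph on $m$ vertices has a clique of size $k$ have size $\exp(\Omega((m/\log m)^{1/3}))$.

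Take $K$ and $m=\Theta(r)$ as in part 1 of the proof of Theorem 2, and let $\sigma=k(K-1)$. Apply Lemma 6 with one test for each pair of vertices, so that $\lambda=O(r^4)$. Given a graph, use the characteristic vector of the pair if it is an edge, and the trivial test otherwise.

A vector passes all tests exactly when its nonzero positions form an independent set. Each vector of $\mathcal X$ has at least $k$ nonzero positions, and every set of $k$ positions occurs in this way. So a refutation complete network refutes the assumptions exactly when the graph has no independent set of size $k$.

Let the network have size $z$. One simultaneous application of (UP) is computed by $O(z^2)$ monotone gates. The greatest unfounded set is obtained from the set of all variables by $z$ rounds of deleting those that satisfy none of conditions 1–3. This also takes $O(z^2)$ monotone gates. The closure is reached after $2z$ applications of both rules, so refutation is decided by a monotone circuit of size $O(z^3)$.

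The presence of each assumed literal is a constant or an edge variable. Substituting these and taking the dual circuit gives a monotone circuit for cliques of size $k$. The bound on $z$ follows. ∎

**Proof of Lemma 7.** We may split a clause $A\vee B$ into $A\vee v$ and $\neg v\vee B$, with a new unmarked variable $v$. This preserves closures on the old variables: an old closed set stays closed when we add $v$ if all of $A$ is false, and $\neg v$ if all of $B$ is false. So we may assume that clauses have at most three literals. The number of edges of the literal graph is then linear in the size of the network. We count edges at which a weight crosses a threshold, in the spirit of arguments for Boolean sums (Mehlhorn 1979).

*The assumptions.* Let $m=\lfloor(b-1)/2\rfloor$, and assume $m\ge2$. For $X,Y\subseteq[1..m]$, let $\alpha(X,Y)$ state that $p$ holds everywhere, that $q$ holds in state 0 only, and that

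$$\ell_3,\qquad\neg\ell_4,\qquad d_1\in X,\qquad d_2\in Y,\qquad d_4\in\{1\}.$$

The requirements on $\ell$ amount to $d_1+d_2+d_3=b$. For $c\in[2..2m]$, let $z_c=\neg g_{3,b-c}$. If $X$ and $Y$ are nonempty, a solution exists, and soundness and completeness give

$$z_c\in\mathrm{cl}(\alpha(X,Y))\iff c\notin X+Y.\tag{6}$$

Write $A_{x,y}=\mathrm{cl}(\alpha(\{x\},\{y\}))$. Choose $Z\subseteq[-m..2m]$ uniformly at random, and put

$$X=Z\cap[1..m],\qquad Y_c=\{y\in[1..m]:c-y\notin Z\},\qquad B_c=\mathrm{cl}(\alpha(X,Y_c)).$$

Then $c\notin X+Y_c$. For a literal $l$, define

$$M_c(l)=\{(x,y)\in[1..m]^2:x+y=c,\ l\notin A_{x,y}\},\qquad\mu_c(l)=|M_c(l)|\cdot\Pr[l\in B_c].$$

Thus $\mu_c(l)$ is the expected number of pairs with sum $c$ for which $l\in B_c\setminus A_{x,y}$. Call $l$ *$c$-heavy* if $\mu_c(l)>3$.

*A literal is heavy for at most one $c$.* Let $c\ne c'$ and $k=|M_c(l)|\le|M_{c'}(l)|$. Suppose that some $(x,y)\in M_{c'}(l)$ has $x\in X$ and $y\in Y_c$. Then $B_c\subseteq A_{x,y}$ by monotonicity, so $l\notin B_c$.

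For a given pair, this happens when $x\in Z$ and $x+c-c'\notin Z$, which has probability $1/4$. The sets $\{x,x+c-c'\}$ for these pairs are the edges of a disjoint union of paths. At least $k/2$ of them are therefore pairwise disjoint, and their events are independent. Hence

$$\mu_c(l)\le k\,(3/4)^{k/2}\le\frac{2}{e\ln(4/3)}<3.$$

*Many edges enter $c$-heavy literals.* Let $k_c$ be the number of pairs in $[1..m]^2$ with sum $c$. Both $X$ and $Y_c$ are nonempty with probability at least $1-2^{1-m}\ge1/2$. By (6), $\mu_c(z_c)\ge k_c/2$. Suppose that $k_c>6$, so that $z_c$ is $c$-heavy.

Whenever $x+y=c$ and $z_c\in B_c\setminus A_{x,y}$, Lemma 2 gives a path to $z_c$ inside $B_c\setminus A_{x,y}$. It starts in $\alpha(X,Y_c)\setminus\alpha(\{x\},\{y\})$, and hence at $\neg g_{1,x}$ or $\neg g_{2,y}$. Each of these two literals is assumed for every other pair with sum $c$, so its weight $\mu_c$ is at most 1.

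The path therefore contains an edge $l\to l'$ where $l'$ is $c$-heavy and $l$ is not. Let $\mathcal E_c$ be the set of all edges of this kind. Summing over pairs and taking expectations gives

$$k_c/2\le\mu_c(z_c)\le\sum_{(l\to l')\in\mathcal E_c}\mu_c(l)\le3|\mathcal E_c|.$$

Thus $|\mathcal E_c|\ge k_c/6-1$ for every $c$. The sets $\mathcal E_c$ are disjoint, because no literal is heavy for two values of $c$. Since $\sum_ck_c=m^2$, the literal graph has at least $m^2/6-2m=\Omega(b^2)$ edges. ∎
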